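# Local Resolution: Near-Optimal Multi-Draft Speculative Sampling at a Cost Independent of the Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-draft speculative sampling, a verifier receives $n$ draft tokens and must output a sample of the target model that lies among them as often as possible. The best verifier solves a linear program (OTLP) with more than $V^n$ variables, where $V$ is the vocabulary size. Known fast solvers rely on special structure in the drafts, such as independence, and still process the whole vocabulary. We show that neither is necessary. For an arbitrary joint draft distribution, we give an exactly lossless verifier whose acceptance is within $\varepsilon$ of optimal and whose expected runtime is $n^{O(1/\varepsilon)}$, independent of $V$. It only evaluates single-token probabilities, samples the target, and samples a draft conditioned on one of its tokens. The method is an accelerated softmax iteration that we never compute. We instead sample its iterates exactly by thinning Poisson processes, at a constant factor in cost per iteration. We prove that $n^{\Omega(1/\varepsilon)}$ operations are necessary in this model when $n\ge\varepsilon^{-4}$. Finally, the same method locally computes near-maximum matchings in general graphs of degree $\Delta$ with $O_\varepsilon(1)\cdot\Delta^{O(1/\varepsilon)}$ probes. This improves the exponent $O(1/\varepsilon^2)$ of Yoshida, Yamamoto and Ito, and matches the lower bound of Behnezhad, Roghani and Rubinstein.

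## 1 Introduction

Autoregressive decoding spends one forward pass of a large model on each token. Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) lowers this cost by letting a cheap model propose tokens. A verifier keeps or replaces each proposal so that the output still follows the target distribution.

In the **single-step, multi-draft** setting, $n$ tokens are proposed for one position. The verifier that outputs one of them most often is the **optimal transport (OT)**, and Sun et al. (2023) showed that it solves an **optimal transport linear program (OTLP)**. Hu et al. (2025) characterized its value, and Khisti et al. (2025) split its solution into a selection step and a single-draft step.

Thomas and Pal (2026) then proposed *global resolution* for i.i.d. drafts. They give each token a score, select among the drafted tokens by a softmax, and find the scores by convex minimization. Their objective is truncated, which slightly biases the output, and its size is exponential in $n$. For arbitrary drafts they obtain a max-flow problem with $V^n$ vertices, and they argue that solving it faster would likely require a faster general max-flow algorithm.

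A verifier, however, needs only one sample from one row of the solution. We ask how much of the OTLP must be examined to produce that sample.

**Our main contribution is a tight answer. With local access to an arbitrary draft distribution, lossless verification within $\varepsilon$ of the optimum costs $n^{\Theta(1/\varepsilon)}$ operations, however large the vocabulary.** In detail:

- We give **local resolution**, an exactly lossless verifier with acceptance at least $\alpha^*-\varepsilon$ and expected runtime $n^{O(1/\varepsilon)}$, where $\alpha^*$ is the optimal acceptance (Theorem 5.1). The drafts may be correlated in any way.
- We show that $n^{\Omega(1/\varepsilon)}$ oracle calls are necessary for $n\ge\varepsilon^{-4}$, even if the output may deviate slightly from the target (Theorem 6.1).
- We give a local computation algorithm for maximum matching in general graphs with $O_\varepsilon(1)\cdot\Delta^{O(1/\varepsilon)}$ probes (Theorem 7.1). This determines the optimal exponent of $\Delta$ up to a constant factor.

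These are complexity results. The constant in our exponent is large, and we make no claim of a wall-clock speedup.

## 2 Related Work

Multi-draft verifiers with optimality guarantees restrict either the drafts or the verifier. Global resolution assumes i.i.d. drafts. Hu et al. (2025) solve the case where all but one draft is deterministic. QuotaAccept (Chen et al., 2026) is optimal among sequential verifiers of i.i.d. drafts. For Gumbel top-$k$ drafts, Yi et al. (2027) find the max-flow formulation impractical and use a drafter-invariant coupling. Lee (2027) studies a single draft when both distributions can only be sampled, and there the cost grows with the effective alphabet size.

In graphs of degree $\Delta$, Nguyen and Onak (2008) approximated the maximum matching size with a number of probes independent of the size of the graph. Yoshida et al. (2009) reduced the dependence on the degree to $\Delta^{O(1/\varepsilon^2)}$, and Levi et al. (2017) gave a corresponding local computation algorithm. To our knowledge, that exponent has not been improved. Behnezhad et al. (2023) proved a lower bound of $\Delta^{\Omega(1/\varepsilon)}$. Our hard instance adapts their hierarchy of decoy vertices, and we analyze it by a self-contained induction.

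Our algorithm also builds on known tools:

- The iteration is a linearized augmented Lagrangian method with an entropic step (compare Wang and Banerjee, 2014). Its load invariant resembles those of packing solvers (Allen-Zhu and Orecchia, 2015). Rates of order $1/T$ for matching are known through area convexity (Sherman, 2017; Assadi et al., 2022).
- Kapralov et al. (2020) use recursive sampling to simulate a constant-factor matching algorithm.
- Our exact coins are the Poisson coin (Beskos and Roberts, 2005) and the two-coin algorithm (Gonçalves et al., 2017). Dughmi et al. (2017) use related coins for softmax matchings.
- Our residual loop follows the rejection construction of a maximal coupling (Thorisson, 2000), as does Lee's.

The new ingredient is an iteration that converges at the accelerated rate and can also be sampled exactly with constant branching.

## 3 Background on Multi-Draft Speculative Sampling

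### 3.1 The Optimal Transport LP

Let $p$ be the target distribution on a finite vocabulary $\mathcal V$, and let $p_{\rm draft}$ be any distribution on $\mathcal V^n$, with $n\ge2$. A verifier receives $\omega\sim p_{\rm draft}$ and outputs a token $Y$. It is **lossless** if $Y\sim p$. Its **acceptance** is $\mathbb P(Y\in\{\omega_1,\dots,\omega_n\})$, and $\alpha^*$ is the largest acceptance of a lossless verifier.

Consider a finite graph with vertex capacities $c_v>0$, where parallel edges are allowed. A **fractional matching** is a nonnegative edge vector $x$ with $\sum_{e\ni v}x_e\le c_v$ for every $v$. Write $|x|=\sum_e x_e$.

The **draft graph** has a vertex of capacity $p_{\rm draft}(\omega)$ for each tuple $\omega$ and a vertex of capacity $p(i)$ for each token $i$. Each slot $(\omega,j)$ is an edge between $\omega$ and $\omega_j$. Vertices of capacity zero are deleted with their edges. The accepted part of a coupling is a fractional matching, and every fractional matching extends to a coupling. Hence
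$$\alpha^*=\max\{|x|: x\text{ is a fractional matching of the draft graph}\}.$$
This is the relaxed OTLP of Hu et al. (2025).

### 3.2 Local Access

Let $J$ be a uniform slot, independent of $\omega$, and let $q(i)=\mathbb P(\omega_J=i)$ be the average draft marginal. A verifier has **local access** if it can make three kinds of oracle call:

1. **Evaluation:** given $i$, return $p(i)$ and $q(i)$.
2. **Sampling:** return a fresh sample from $p$ or from $p_{\rm draft}$.
3. **Completion:** given $i$ with $q(i)>0$, return a fresh sample of $(\omega,J)$ conditioned on $\omega_J=i$.

For independent drafts from $q_1,\dots,q_n$, a completion picks slot $j$ with probability proportional to $q_j(i)$ and samples the other slots. For a mixture of such schemes, it first picks the component by Bayes' rule. For systematic sampling, it draws a uniform point in the interval assigned to $i$ and shifts it to obtain the other slots.

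We count an arithmetic operation, an exponential, or a draw from a standard distribution as one step. Writing down a tuple takes $O(n)$ steps.

## 4 An Accelerated Iteration with Bounded Loads

We work on an arbitrary graph with capacities $c_v$ and edge weights $w_e\in[0,1]$. For the OTLP, every weight is $1$.

Attach to each vertex a **slack edge**, which has weight $0$ and only that one endpoint. For a vector $x$ on all edges, the **load** at $v$ is $\rho_v(x)=\sum_{e\ni v}x_e/c_v$. When a fractional matching $x^*$ is used as a comparator, we extend it to the slack edges so that all its loads equal $1$. Write
$$\mathrm{KL}(a\|b)=\sum_e\Big(a_e\ln\frac{a_e}{b_e}-a_e+b_e\Big).$$

Fix $\tau=1/16$. Start from a positive vector $x^0$ and prices $y^0_v=1/2$. With $\rho^t=\rho(x^t)$, define
$$x^{t+1}_e=x^t_e\exp\Big(\tau w_e-\tau\sum_{v\in e}(y^t_v+\rho^t_v-1)\Big),\qquad
\frac{y^{t+1}_v}{1-y^{t+1}_v}=\frac{y^t_v}{1-y^t_v}\,e^{\rho^{t+1}_v-1}.\tag{1}$$
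The price $y_v$ accumulates past overload, which gives the fast rate. The term $\rho_v-1$ reacts to present overload, which keeps every load bounded.

**Theorem 4.1 (Bounded Loads and Convergence).** *Suppose every load of $x^0$ is at most $4$. Then every load of every $x^t$ is at most $4$. Furthermore, $\bar x=\frac1T\sum_{t=1}^Tx^t$ satisfies, for every fractional matching $x^*$,*
$$w\cdot x^*-w\cdot\bar x+\sum_vc_v\big(\rho_v(\bar x)-1\big)^+\le\frac{16\big(\mathrm{KL}(x^*\|x^0)-\mathrm{KL}(x^*\|x^T)\big)+\ln2\sum_vc_v}{T}.$$

The proof is in Appendix A.

## 5 Vocabulary-Free Sampling via Local Resolution

**Theorem 5.1 (Local Resolution).** *For every $n\ge2$ and $\varepsilon\in(0,1)$, Algorithm 1 is a verifier with local access that satisfies the following for all $\mathcal V$, $p$ and $p_{\rm draft}$. Its output has distribution exactly $p$, its acceptance is at least $\alpha^*-\varepsilon$, and its expected runtime is $n^{O(1/\varepsilon)}$. The implied constant is absolute.*

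On the draft graph, $T=O(\log n/\varepsilon)$ iterations of (1) will suffice. However, computing even one token's load means summing over every tuple that contains it. Local resolution avoids these sums in three steps.

1. We represent $x^t$ by a Poisson sampler at each vertex, and $y^t$ by a coin at each vertex (Section 5.1).
2. We round $\bar x$ to a fractional matching that can be sampled from either endpoint (Section 5.2).
3. We sample from the draft side to accept, and from the token side to draw the residual (Section 5.3).

### 5.1 Exact Poisson Samplers

We construct two randomized procedures. $\mathrm{Edges}_t(v)$ returns a multiset in which the edges $e\ni v$ have independent $\mathrm{Poisson}(x^t_e/c_v)$ multiplicities. $\mathrm{Price}_t(v)$ returns a bit with mean $y^t_v$. We assume that $\mathrm{Edges}_0$ is given, and $\mathrm{Price}_0$ is a fair coin. Every call uses fresh randomness.

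**$\mathrm{Edges}_{t+1}(v)$.** Take the multiset union of two calls to $\mathrm{Edges}_t(v)$. Test each point $e$ independently, and keep it if all the following tests pass. Here $|e|\in\{1,2\}$ is its number of endpoints.

- Pass with probability $\frac12e^{\tau(w_e+|e|)}$.
- For each $u\in e$, call $\mathrm{Edges}_t(u)$. If it returns $m$ points, pass with probability $(1-\tau)^m$.
- For each $u\in e$, make $\mathrm{Poisson}(\tau)$ many calls to $\mathrm{Price}_t(u)$. Pass if none returns $1$.

**$\mathrm{Price}_{t+1}(v)$.** Repeat the following until a value is returned. Call $\mathrm{Price}_t(v)$. If it gives $1$, return $1$ with probability $e^{-1}$. If it gives $0$, call $\mathrm{Edges}_{t+1}(v)$ and return $0$ if the result is empty.

**Lemma 5.2 (Constant Branching).** *Under the hypothesis of Theorem 4.1, both procedures have exactly the stated distributions. At every vertex their expected cost is at most $C_0^t$ for an absolute constant $C_0$, where a call to $\mathrm{Edges}_0$ or an evaluation of $w$ costs one unit.*

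Degrees do not enter this bound, because the expected number of points at a vertex is its load. The proof is in Appendix B.

### 5.2 Symmetric Rounding

Let $M=T^2$. The procedure $\mathrm{Pool}(v)$ takes the union of $T$ calls to $\mathrm{Edges}_t(v)$ for each $t=1,\dots,T$, and discards slack edges. Its multiplicities are independent $\mathrm{Poisson}(M\bar x_e/c_v)$ variables.

**$\mathrm{Match}(v)$.** Call $\mathrm{Pool}(v)$. If it has fewer than $M$ points, pad it to size $M$ with the symbol $\bot$. Pick a uniform entry, and return $\bot$ if that is the entry. Otherwise the entry is an edge $e$, with other endpoint $u$. Call $\mathrm{Pool}(u)$ and let $m$ be its size. Return $e$ with probability $M/\max(M,m+1)$, and return $\bot$ otherwise.

**Theorem 5.3 (Local Fractional Matching).** *Under the hypothesis of Theorem 4.1, there is a fractional matching $z$ such that*
$$\mathbb P(\mathrm{Match}(v)=e)=z_e/c_v\quad\text{for both endpoints }v\text{ of each non-slack edge }e.\tag{2}$$
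*For every fractional matching $x^*$,*
$$w\cdot x^*-w\cdot z\le\frac{16\big(\mathrm{KL}(x^*\|x^0)-\mathrm{KL}(x^*\|x^T)\big)+2\sum_vc_v}{T}.\tag{3}$$
*In the units of Lemma 5.2, $\mathrm{Match}(v)$ and $\mathrm{Edges}_T(v)$ have expected cost at most $C^T$, for an absolute constant $C$.*

This is also proved in Appendix B.

### 5.3 The Verifier

On the draft graph, give the slack edge at $v$ initial mass $c_v$, and set
$$x^0_{(\omega,j)}=\frac{p_{\rm draft}(\omega)}{n}\cdot\frac{p(\omega_j)}{p(\omega_j)+q(\omega_j)}.\tag{4}$$
With this choice, every iterate weights the slots of a tuple by a softmax of token scores. This is the parametrization of global resolution, but here no score is ever computed.

Local access implements $\mathrm{Edges}_0$ with $O(1)$ expected calls:

- At a tuple $\omega$, draw $\mathrm{Poisson}(1)$ uniform slots, and keep each drawn slot $j$ with probability $p(\omega_j)/(p(\omega_j)+q(\omega_j))$.
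- At a token $i$, draw $\mathrm{Poisson}\big(q(i)/(p(i)+q(i))\big)$ completions.
- In both cases, add $\mathrm{Poisson}(1)$ copies of the slack edge.

> **Algorithm 1: Local Resolution**
>
> **Input:** drafted tuple $\omega$, accuracy $\varepsilon$, local access. **Output:** a token.
>
> 1. Set $T=\lceil(16\ln n+68)/\varepsilon\rceil$, and define $\mathrm{Match}$ from the starting point (4).
> 2. If $\mathrm{Match}(\omega)$ returns a slot $(\omega,j)$, output $\omega_j$.
> 3. Otherwise, draw $Y\sim p$ and call $\mathrm{Match}(Y)$. Repeat until the call returns $\bot$, and output that $Y$.

Appendix C completes the proof of Theorem 5.1.

## 6 Optimality of the Exponent

**Theorem 6.1 (Lower Bound).** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-4}$. Suppose that on every instance, a verifier with local access has acceptance at least $\alpha^*-\varepsilon$ and an output distribution within total variation $\varepsilon$ of $p$. Then on some instance it makes at least $n^{c/\varepsilon}$ oracle calls in expectation.*

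The hard instance has $\Theta(1/\varepsilon)$ hidden levels. A near-optimal verifier must find a rare kind of token in drafts from the top level. Types at each level can only be told apart by finding a rare neighbor at the level below, among decoys that resemble it. Each level therefore multiplies the cost by a power of $n$. The proof is in Appendix D.

## 7 Local Computation of Maximum Matchings

Let $G$ be a simple graph with $N$ vertices, maximum degree at most $\Delta\ge2$, and maximum matching size $\nu(G)$. A **local computation algorithm (LCA)** is given a vertex and returns its partner, if it has one. It may probe adjacency lists and read a shared random string. For each value of that string, the answers at all vertices must form a single matching.

**Theorem 7.1 (Matching LCA).** *For every $\varepsilon\in(0,1)$, there is an LCA for general graphs whose matching has expected size at least $\nu(G)-\varepsilon N$. It makes at most $f(\varepsilon)\,\Delta^{O(1/\varepsilon)}$ probes on every query, where $f$ depends only on $\varepsilon$.*

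By Markov's inequality, rescaling $\varepsilon$ gives the same guarantee with probability $0.99$. The exponent therefore matches the lower bound of Behnezhad et al. (2023).

In a general graph, a fractional matching can violate odd-set constraints. We correct this by running Theorem 5.3 many times with changing weights. Starting afresh each time would multiply the exponent by the number of runs. We instead begin each run where the last one ended, so the divergences in (3) telescope and $\log\Delta$ is paid only once. The proof is in Appendix E.

## 8 Conclusion

With local access, near-optimal lossless verification of arbitrary drafts takes time polynomial in their number and independent of the vocabulary. The degree of the polynomial is $\Theta(1/\varepsilon)$, and the same exponent governs the local computation of maximum matchings. Our lower bound needs $n\ge\varepsilon^{-4}$, so the best dependence on $\varepsilon$ for a fixed number of drafts remains open. So does the best factor $f(\varepsilon)$ in Theorem 7.1.

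## Reproducibility Statement

This work is theoretical, and Appendices A to E contain all proofs. Beyond elementary probability, the only outside result they use is Edmonds' description of the matching polytope, stated in Appendix E.

## A Bounded Loads and Convergence

This appendix proves Theorem 4.1. Put $d^t_v=\rho^t_v-1$ and
$$g^t_e=-w_e+\sum_{v\in e}(y^t_v+d^t_v),$$
so that $x^{t+1}_e=x^t_e\exp(-\tau g^t_e)$. We always have $y^t_v\in(0,1)$ and $d^t_v\ge-1$.

**Loads.** If $\rho^t_v\ge3$, then $g^t_e\ge-1+2-1=0$ for every $e\ni v$, so the load at $v$ does not increase. If $\rho^t_v<3$, then $g^t_e\ge-3$ gives $\rho^{t+1}_v\le3e^{3/16}<4$. The first claim follows by induction.

**One step.** For vectors on vertices, write $\langle a,b\rangle=\sum_vc_va_vb_v$, with associated norm $\|\cdot\|$. Let $K_t=\mathrm{KL}(x^*\|x^t)$. Expanding the definition gives
$$K_t-K_{t+1}-\mathrm{KL}(x^{t+1}\|x^t)=\sum_e(x^*_e-x^{t+1}_e)\ln\frac{x^{t+1}_e}{x^t_e}=\tau\,g^t\cdot(x^{t+1}-x^*).$$
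All loads of $x^*$ equal $1$, so this becomes
$$w\cdot(x^*-x^{t+1})+\langle y^t+d^t,d^{t+1}\rangle=16\big(K_t-K_{t+1}-\mathrm{KL}(x^{t+1}\|x^t)\big).\tag{5}$$

Let $m_e=\max(x^t_e,x^{t+1}_e)$. By Taylor's theorem,
$$\mathrm{KL}(x^{t+1}\|x^t)\ge\sum_e\frac{(x^{t+1}_e-x^t_e)^2}{2m_e}.$$
The load bound gives $\sum_{e\ni v}m_e\le8c_v$. By Cauchy–Schwarz,
$$c_v(d^{t+1}_v-d^t_v)^2=\frac1{c_v}\Big(\sum_{e\ni v}(x^{t+1}_e-x^t_e)\Big)^2\le8\sum_{e\ni v}\frac{(x^{t+1}_e-x^t_e)^2}{m_e}.$$
Each edge has at most two endpoints, so $\|d^{t+1}-d^t\|^2\le32\,\mathrm{KL}(x^{t+1}\|x^t)$. Therefore
$$\langle d^t,d^{t+1}\rangle\ge\tfrac12\|d^{t+1}\|^2-\tfrac12\|d^{t+1}-d^t\|^2\ge\tfrac12\|d^{t+1}\|^2-16\,\mathrm{KL}(x^{t+1}\|x^t).$$
Substituting into (5) gives
$$w\cdot(x^*-x^{t+1})+\langle y^t,d^{t+1}\rangle+\tfrac12\|d^{t+1}\|^2\le16(K_t-K_{t+1}).\tag{6}$$

**Prices.** Fix $v$. Let $a_t=\sum_{s=1}^td^s_v$ and $\phi(a)=\ln(1+e^a)$. Then $y^t_v=\phi'(a_t)$, $\phi''\le1/4$, and $\phi(a)\ge a^+$. Hence
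$$T\big(\rho_v(\bar x)-1\big)^+=a_T^+\le\phi(a_T)\le\ln2+\sum_{t=0}^{T-1}\Big(y^t_vd^{t+1}_v+\tfrac18(d^{t+1}_v)^2\Big).$$
Multiply by $c_v$ and sum over $v$. Combining the result with the sum of (6) over $t=0,\dots,T-1$ proves the theorem. ∎

## B Exactness and Cost of the Samplers

*Proof of Lemma 5.2.* We use induction on $t$. In $\mathrm{Edges}_{t+1}(v)$, the union has independent Poisson multiplicities with means $2x^t_e/c_v$. The first test is well defined because $e^{3\tau}<2$. The size of $\mathrm{Edges}_t(u)$ is $\mathrm{Poisson}(\rho^t_u)$, so the second test at $u$ passes with probability $\exp(-\tau\rho^t_u)$. The third passes with probability $\exp(-\tau y^t_u)$.

By (1), each point $e$ therefore survives independently with probability $x^{t+1}_e/(2x^t_e)$. Poisson thinning gives the required distribution.

One trial of $\mathrm{Price}_{t+1}(v)$ returns $1$ with probability $y^t_ve^{-1}$, and returns $0$ with probability $(1-y^t_v)\exp(-\rho^{t+1}_v)$. The ratio of these is the odds in (1). Their sum is at least $e^{-4}$ by Theorem 4.1.

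Let $L_t\ge1$ bound the expected cost of both procedures at time $t$, uniformly over vertices. The union has at most $8$ points in expectation, and their tests use fresh randomness. So $\mathrm{Edges}_{t+1}$ has expected cost at most
$$2L_t+16(1+\tau)L_t+O(1)=O(L_t).$$
By Wald's identity, $\mathrm{Price}_{t+1}$ has expected cost at most $e^4\cdot O(L_t)$. Thus we can take $L_0=1$ and $L_{t+1}=C_0L_t$. ∎

*Proof of Theorem 5.3.* Let $\lambda_v\le\rho_v(\bar x)\le4$ be the load of $\bar x$ at $v$, excluding the slack edge. The size $m_v$ of $\mathrm{Pool}(v)$ is $\mathrm{Poisson}(M\lambda_v)$. Define
$$a_v=\mathbb E\,\frac{M}{\max(M,m_v+1)}\in(0,1],\qquad z_e=\bar x_e\,a_ua_v\quad\text{for }e\text{ with endpoints }u,v.$$

A Poisson variable $m$ with mean $\mu$ satisfies $\mathbb E[mF(m)]=\mu\,\mathbb E F(m+1)$. Apply this to the multiplicity of $e$, conditionally on the other multiplicities. It shows that $\mathrm{Match}(v)$ picks the entry $e$ with probability
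$$\frac{M\bar x_e}{c_v}\,\mathbb E\,\frac1{\max(M,m_v+1)}=\frac{\bar x_ea_v}{c_v}.$$
It then returns $e$ with probability $a_u$. This proves (2), which in turn shows that $z$ is a fractional matching.

The same identity gives $\lambda_va_v=\mathbb E\min(m_v,M)/M$. Therefore
$$\lambda_v(1-a_v)=\frac{\mathbb E(m_v-M)^+}{M}\le(\lambda_v-1)^++\frac{\sqrt{M\lambda_v}}{2M}\le(\lambda_v-1)^++\frac1T.$$
Since $1-a_ua_v\le(1-a_u)+(1-a_v)$ and $w_e\le1$,
$$w\cdot\bar x-w\cdot z\le\sum_vc_v\lambda_v(1-a_v)\le\sum_vc_v\big(\rho_v(\bar x)-1\big)^++\frac1T\sum_vc_v.$$
Combining this with Theorem 4.1 gives (3). Finally, $\mathrm{Match}$ makes at most $2T^2$ calls to the samplers, so the cost bound follows from Lemma 5.2. ∎

## C Guarantees for Local Resolution

This appendix proves Theorem 5.1.

**Acceptance.** Excluding slack, the load of (4) is at most $1$ at a tuple and equals $q(i)/(p(i)+q(i))$ at a token $i$. So all initial loads are at most $2$, and the total mass of $x^0$ is at most $3$.

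Let $x^*$ be an optimal fractional matching. On a slack edge, $x^*_e\le x^0_e$. On a slot $e=(\omega,j)$ with token $i$, we have $x^*_e\le p_{\rm draft}(\omega)$, so $x^*_e/x^0_e\le n(1+q(i)/p(i))$. The slots at $i$ carry total $x^*$-mass at most $p(i)$. Hence
$$\mathrm{KL}(x^*\|x^0)\le\ln n+\sum_{i:\,p(i)>0}p(i)\ln\Big(1+\frac{q(i)}{p(i)}\Big)+3\le\ln n+4.$$
The capacities sum to $2$, so (3) gives
$$|z|\ge\alpha^*-\frac{16\ln n+68}{T}\ge\alpha^*-\varepsilon.$$
By (2), line 2 of Algorithm 1 outputs a drafted token with probability $|z|$.

**Losslessness.** Let $z(i)$ be the total $z$-mass at token $i$. By (2) at the tuple endpoints, line 2 outputs $i$ with probability $z(i)$. If $|z|=1$, then $z(i)=p(i)$ for all $i$, and line 3 is never reached.

Otherwise, by (2) at the token endpoints, one trial of line 3 outputs $i$ with probability $p(i)-z(i)$. These probabilities sum to $1-|z|$. So the total probability of outputting $i$ is
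$$z(i)+(1-|z|)\,\frac{p(i)-z(i)}{1-|z|}=p(i).$$

**Runtime.** Line 3 is reached with probability $1-|z|$, and then takes $1/(1-|z|)$ trials in expectation. By Wald's identity, its expected contribution is at most the expected cost of one trial. Each call to $\mathrm{Edges}_0$ takes $O(n)$ expected time. The total is $O(nC^T)=n^{O(1/\varepsilon)}$. ∎

## D Proof of the Lower Bound

### D.1 The Instance

Set
$$k=\Big\lfloor\frac1{32\varepsilon}\Big\rfloor,\qquad\gamma=\frac1{32k^2},\qquad\delta=\frac{\ln(1/\varepsilon)}n,\qquad\theta=\frac{6\delta}\gamma.$$
For small $\varepsilon$ and $n\ge\varepsilon^{-4}$, we have $\theta\le\varepsilon^{-3}/n\le n^{-1/4}$. In particular, $\delta<\gamma$.

The **types** are $A_0,\dots,A_k$, $B_1,\dots,B_k$ and the decoys $D_0,\dots,D_{k-1}$. The subscript of a type is its **level**. Each $A_\ell$ and $B_\ell$ has mass $m(\cdot)=1$, and each decoy has mass $1/(8k)$. The total mass is $Z=2k+9/8\le4k$.

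Define a symmetric matrix $W$ on types, with all unlisted entries zero:

- $W(A_\ell,B_{\ell+1})=\delta$ for $0\le\ell<k$, and $W(A_k,A_k)=\delta$.
- $W(A_\ell,B_\ell)=1-\ell\gamma-\delta$ for $1\le\ell\le k$.
- $W(t,D_\ell)=\gamma\,m(t)$ for every type $t$ of level above $\ell$, except that $W(B_{\ell+1},D_\ell)=\gamma-\delta$.
- The diagonal entry at each $B_\ell$ and $D_\ell$ makes that row sum to the mass of its type.

The diagonal entry at $B_\ell$ is $\delta$. The off-diagonal entries in row $D_\ell$ sum to at most $3k\gamma=\frac34m(D_\ell)$, so its diagonal entry is at least $m(D_\ell)/4$. Every row $t\ne A_0$ sums to $m(t)$, and row $A_0$ sums to $\delta$. Put $P(t,t')=W(t,t')/m(t)$.

The vocabulary consists of a blank token of target probability zero and $V'$ other tokens on which $p$ is uniform. Partition these $V'$ tokens uniformly at random into types, in proportions $m(t)/Z$. We let $V'\to\infty$ through values for which the sizes are integers.

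A draft first picks a hidden type $t$ with probability $m(t)/Z$. Each slot then independently holds a uniform token of type $t'$ with probability $P(t,t')$. With the remaining probability, which is positive only for $t=A_0$, the slot holds the blank.

By the symmetry of $W$, every non-blank token of type $t\neq A_0$ has $q(i)=p(i)=1/V'$. A completion at such a token returns a draft whose type has law $P(t,\cdot)$, with fresh tokens in the other slots.

### D.2 What a Good Verifier Must Do

Pair $A_\ell$ with $B_{\ell+1}$ for $\ell<k$, and pair $A_k$ and each decoy with itself. Paired types have equal mass. Each slot of a draft has the paired type with probability at least $\delta$. Selecting the first such slot gives a fractional matching, so $\alpha^*\ge1-(1-\delta)^n\ge1-\varepsilon$.

Given that the real draft has type $A_k$, let $\beta$ be the probability that the verifier outputs one of its tokens of type $A_k$. We average this over the partition. Acceptance requires at least one of three events:

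- The draft has a $B$ or $D$ type. This has probability $(k+1/8)/Z$.
- The output is blank or has a $B$ or $D$ type. This has probability at most $(k+1/8)/Z+\varepsilon$.
- The draft and the accepted token both have type $A_k$. This has probability $\beta/Z$.

If $\beta\le3/8$, the acceptance is at most $1-\frac1{2Z}+\varepsilon\le1-3\varepsilon<\alpha^*-\varepsilon$. So a verifier as in Theorem 6.1 has
$$\beta>3/8.\tag{7}$$

### D.3 Exploring a Random Tree

Consider a rooted tree whose nodes alternate between drafts and tokens. Each node has a hidden type and an infinite sequence of children, whose types are i.i.d. given its own.

- A node of type $t\ne A_0$ has children with law $P(t,\cdot)$.
- An $A_0$ draft has children of type $B_1$ with probability $\delta$, and blank children otherwise.
- An $A_0$ token has children of type $B_1$. A blank, which we treat as an extra type of level $0$, has children of type $A_0$.

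The **label** of a token says whether it is blank, of type $A_0$, or neither. Drafts have no label.

An **exploration** adaptively reveals nodes, each being the root or the next child of a revealed node. It sees only labels, and it stops within a fixed finite number of steps. Let $X$ be the number of nodes it reveals. Fix whether the root is a draft or a token, and let $\mathbb P_t$ be the law of the transcript, including private randomness, when the root has type $t$.

**Lemma D.1.** *Let $0\le\ell\le k$, and let $s,t$ be types of level at least $\ell$.*

*(a) Every exploration satisfies $\mathrm{TV}(\mathbb P_s,\mathbb P_t)\le\theta^\ell\,\mathbb E_tX$.*

*(b) Suppose an exploration has access to several independent trees, and reveals $X_j$ nodes of tree $j$. Changing the root type from $t$ to $s$ in the trees $j\in I$ changes the law of the transcript by at most $\theta^\ell\sum_{j\in I}\mathbb EX_j$ in total variation. The expectations are taken before the change.*

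*Proof.* First, (a) implies (b) for the same $\ell$. The likelihood ratio of a transcript is $\prod_{j\in I}\Lambda_j$, where $\Lambda_j$ is the likelihood ratio of the labels seen in tree $j$. The total variation is
$$\mathbb E\Big(1-\prod_{j\in I}\Lambda_j\Big)^+\le\sum_{j\in I}\mathbb E(1-\Lambda_j)^+.$$
The $j$th term is the total variation when only tree $j$ is changed. Part (a) bounds it, with the other trees treated as private randomness.

We prove (a) by induction. For $\ell=0$, the total variation is at most $\mathbb P(X\ge1)\le\mathbb E_tX$. Now assume (a) for some $\ell<k$, and let $s,t$ have level above $\ell$.

Introduce an artificial type $U$, with the same label as the types of positive level. A child of a $U$ node has type $D_j$ with probability $\gamma$ for each $j\le\ell$, and otherwise has type $U$. We claim that every exploration satisfies
$$\mathrm{TV}(\mathbb P_s,\mathbb P_U)\le\kappa\,\mathbb E_UX,\qquad\kappa=\frac\delta\gamma\,\theta^\ell.\tag{8}$$

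In the tree rooted at $s$, call a node *high* if it and all its ancestors have level above $\ell$. Call a child of a high node a *$j$-exit* if it has level $j\le\ell$. By the definition of $W$:

- A child of a high node is a $j$-exit with probability exactly $\gamma$, whatever the type of its parent.
- A $j$-exit with $j<\ell$ has type $D_j$.
- An $\ell$-exit has type $A_\ell$ with conditional probability at most $\delta/\gamma$, whatever the type of its parent. Otherwise it has type $D_\ell$.

Thus the *skeleton*, which records the high nodes and the levels of the exits, has the same law as under $U$. We may generate the skeleton first and the types afterwards. Let $I$ be the set of exits of type $A_\ell$. Given the skeleton, each $\ell$-exit belongs to $I$ with probability at most $\delta/\gamma$.

Given the skeleton and $I$, the subtrees at the exits are independent. The experiment differs from the one under $U$ only in that the exits in $I$ have type $A_\ell$ instead of $D_\ell$. Apply (b). Its expectations are taken under $U$ given the skeleton, so they do not depend on $I$. The exit subtrees are disjoint, so their counts sum to at most $X$. Averaging over $I$ and then over the skeleton proves (8). The same bound holds with $t$ in place of $s$.

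It remains to replace $\mathbb E_U$ by $\mathbb E_t$. Truncate the exploration after $L=\lfloor1/(2\kappa)\rfloor$ nodes, and mark the truncated laws with a prime. Applying (8) to the truncated exploration gives
$$\mathbb E_U\min(X,L)\le\mathbb E_tX+L\cdot\mathrm{TV}(\mathbb P'_t,\mathbb P'_U)\le\mathbb E_tX+\tfrac12\,\mathbb E_U\min(X,L).$$
Hence $\mathbb E_U\min(X,L)\le2\mathbb E_tX$. By (8) and the triangle inequality, $\mathrm{TV}(\mathbb P'_s,\mathbb P'_t)\le4\kappa\,\mathbb E_tX$. By Markov's inequality, $\mathbb P_t(X\ge L+1)\le2\kappa\,\mathbb E_tX$. Therefore
$$\mathrm{TV}(\mathbb P_s,\mathbb P_t)\le\mathrm{TV}(\mathbb P'_s,\mathbb P'_t)+\mathbb P_t(X>L)\le6\kappa\,\mathbb E_tX=\theta^{\ell+1}\,\mathbb E_tX.\qquad∎$$

### D.4 Proof of Theorem 6.1

Suppose the verifier makes at most $Q_0$ calls in expectation on every instance. Condition on the real draft having type $A_k$, an event of probability $1/Z$. Stop the verifier if it tries to exceed $Q=8ZQ_0$ calls. By Markov's inequality, this changes $\beta$ by at most $1/8$. The stopped verifier meets at most $X_0=(Q+1)(n+1)$ drafts and tokens.

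Reveal the random partition only as tokens appear, and let $V'\to\infty$. The probability that a newly sampled non-blank token repeats an earlier one tends to zero. The type of a token that the verifier names without having seen it has conditional law tending to $m(\cdot)/Z$, uniformly over histories. The names of distinct tokens carry no information, since the partition is uniform.

So, up to total variation $o(1)$, the verifier explores the tree of Section D.3 rooted at the real draft. Evaluations reveal labels, and completions reveal a child of a token together with $n-1$ of that child's children. Samples and newly named tokens start independent trees, which count as private randomness.

Condition on which slots of the real draft have level $k$, and on the types of the other slots. Each slot of level $k$ has type $A_k$ with probability $\delta/(1-k\gamma)\le2\delta$, and otherwise has type $B_k$. Let $I$ be the set of slots of type $A_k$.

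By Lemma D.1(b), the experiment is within total variation $\theta^kX_0$ of the one in which the slots in $I$ also have type $B_k$. In that experiment the transcript is independent of $I$, so the output slot lies in $I$ with probability at most $2\delta$. Hence
$$\beta\le\tfrac18+2\delta+\theta^kX_0+o(1).$$
For small $\varepsilon$, (7) now forces $X_0\ge\theta^{-k}/8\ge n^{k/4}/8$. Since $Z\le n$, we get $Q_0\ge n^{k/4-O(1)}=n^{\Omega(1/\varepsilon)}$. ∎

## E From Fractional to Integral Matchings

This appendix proves Theorem 7.1. It suffices to achieve error $O(\varepsilon N)$.

We use Edmonds' theorem (1965): a fractional matching $x$ with unit capacities is a convex combination of matchings if and only if every set of $b$ vertices, with $b$ odd, spans $x$-mass at most $(b-1)/2$. We also use the local improvement method of Nguyen and Onak (2008), in the following form.

**Lemma E.1.** *For every $d$ and $\varepsilon$, there is a randomized rule with the following properties. On any graph with $N$ vertices, degree at most $d$ and weights in $[0,1]$, it produces a matching whose expected weight is within $\varepsilon N$ of the maximum. Whether an edge is chosen depends only on the graph, the weights and independent vertex seeds within a radius determined by $d$ and $\varepsilon$.*

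*Proof.* Let $k=\lceil1/\varepsilon\rceil$ and start from the empty matching. An *exchange* is an alternating path or cycle of at most $4k$ edges whose flip gives a heavier matching. In each round, give every exchange a random priority, and flip those that beat all other exchanges sharing a vertex with them. Each exchange is flipped with probability at least $1/K$, for some $K=K(d,\varepsilon)$.

Suppose the current weight is $g$ below the maximum. Along each component of the symmetric difference with an optimal matching, delete every $k$th optimal edge. This loses weight at most $\varepsilon N/2$, and leaves components of at most $4k$ edges. So the exchanges have total gain at least $g-\varepsilon N/2$, and one round gains at least $(g-\varepsilon N/2)/K$ in expectation. Thus $\lceil K\ln(1/\varepsilon)\rceil$ rounds suffice. ∎

### E.1 The Construction

Set
$$\zeta=\varepsilon^2/2,\qquad R=\Big\lceil\frac1{\zeta\varepsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac1\varepsilon\Big(1+\frac{\ln\Delta}R\Big)\Big\rceil.$$
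Use unit capacities. Start with mass $1/\Delta$ on each edge of $G$ and mass $1$ on each slack edge. The initial sampler probes $\mathrm{Poisson}(1)$ uniform positions among the $\Delta$ possible positions of an adjacency list, and adds $\mathrm{Poisson}(1)$ slack edges. For a maximum matching $x^*$, the initial divergence is at most $N(\ln\Delta+3)/2$.

We maintain penalties $u^r_e\in[0,1]$ on the edges of $G$, with $u^1=0$. Round $r=1,\dots,R$ has four steps.

1. Run $T$ steps of (1) with weights $w^r=1-u^r$. Start from the last iterate of the previous round, or from the initial vector if $r=1$, with all prices at $1/2$. Theorem 5.3 gives $z^r$ and a procedure $\mathrm{Match}^r$.
2. Each vertex $v$ makes $R$ independent calls to $\mathrm{Match}^r(v)$, using its own part of the shared random string. Let $a_{v,e}$ be the fraction that return $e$. For $e=\{v,v'\}$, set
$$s^r_e=\tfrac12(a_{v,e}+a_{v',e}),\qquad h^r_e=\min(a_{v,e},a_{v',e}).$$
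3. Apply Lemma E.1 to the support of $u^r$, with weights $u^r$. Let $\xi^r$ be the indicator vector of the resulting matching.
4. Let $u^{r+1}$ be $u^r+\varepsilon(h^r-\xi^r)$, clipped coordinatewise to $[0,1]$.

The support of each $h^r$ has degree at most $R$. So the support of $u^r$ has degree at most $R^2$, and Lemma E.1 applies with $d=R^2$.

To obtain a worst-case bound, we abort long calls in step 2. Given the earlier rounds, Theorem 5.3 shows that a call to $\mathrm{Match}^r$ makes, in expectation, at most $C^{T(r-j+1)}$ evaluations of $w^j$ for each $j\le r$. Apart from these evaluations, it makes at most $C^{Tr}$ probes in expectation. We return $\bot$ as soon as one of these $r+1$ counts would exceed $R(R+1)$ times its bound. By Markov's inequality, a call aborts with probability at most $1/R$.

Let $\bar s$ and $\bar\xi$ be the averages of $s^r$ and $\xi^r$ over the rounds. Let $H$ consist of the edges with $\bar s_e>0$ whose endpoints both have $\bar s$-load at most $2$. Positive entries of $\bar s$ are at least $1/(2R^2)$, so $H$ has degree at most $4R^2$. The LCA outputs the matching of Lemma E.1 on $H$, with unit weights.

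### E.2 Size of the Matching

In this section, $\|\cdot\|_2$ is the Euclidean norm on edges. Inequality (3) holds for every choice of weights, and its divergences telescope over the rounds. Hence, always,
$$\sum_{r=1}^Rw^r\cdot(x^*-z^r)\le\frac{8N(\ln\Delta+3)+2NR}T=O(\varepsilon RN).$$
Given the earlier rounds, (2) and the abort bound give $\mathbb E[w^r\cdot s^r]\ge w^r\cdot z^r-N/R$. Lemma E.1 gives $\mathbb E[u^r\cdot\xi^r]\ge u^r\cdot x^*-\varepsilon N$. Since $(w^r+u^r)\cdot x^*=\nu(G)$, we obtain
$$\mathbb E\,\frac1R\sum_r\big(|s^r|-u^r\cdot(s^r-\xi^r)\big)\ge\nu(G)-O(\varepsilon N).\tag{9}$$

Let $u^*$ be the indicator of the edges with $\bar s_e>\bar\xi_e+\zeta$. Since $|\bar s|\le N/2$, we have $\|u^*\|_2^2\le N/(2\zeta)$. Both $h^r$ and $\xi^r$ are fractional matchings, so $\|h^r-\xi^r\|_2^2\le N$. Clipping does not increase the distance to $u^*$. Expanding $\|u^{r+1}-u^*\|_2^2$ and summing, as in online gradient descent (Zinkevich, 2003), gives
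$$\sum_r(u^*-u^r)\cdot(h^r-\xi^r)\le\frac{\|u^*\|_2^2}{2\varepsilon}+\frac{\varepsilon RN}2\le\varepsilon RN.\tag{10}$$

Next, we compare $h^r$ with $s^r$. At each vertex, adding the variance and the squared bias due to aborts gives
$$\sum_{e\ni v}\mathbb E(a_{v,e}-z^r_e)^2\le\frac1R+\frac1{R^2}.$$
Also, $(s^r_e-h^r_e)^2\le\frac12\sum_{v\in e}(a_{v,e}-z^r_e)^2$. Thus $\mathbb E\|s^r-h^r\|_2^2\le N/R$. Since $s^r\ge h^r$ and $u^r\ge0$, Cauchy–Schwarz gives
$$\mathbb E\,(u^*-u^r)\cdot(s^r-h^r)\le\sqrt{\frac N{2\zeta}}\sqrt{\frac NR}\le\varepsilon N.\tag{11}$$

Let $x_e=\min(\bar s_e,\bar\xi_e+\zeta)$. Combining (9), (10) and (11),
$$\mathbb E|x|\ge\mathbb E\big[\,|\bar s|-u^*\cdot(\bar s-\bar\xi)\big]\ge\nu(G)-O(\varepsilon N).$$

We now repair the loads. The $s^r$-load at $v$ is at most $\frac12+\frac{I_v}{2R}$, where $I_v$ counts the calls by neighbors that return an edge to $v$. Given the earlier rounds, $I_v$ is a sum of independent indicators with mean at most $R$. By the variance bound and convexity,
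$$\mathbb E\big(\rho_v(\bar s)-1\big)^+\le R^{-1/2}\le\varepsilon.$$
Delete from $x$ the edges outside $H$, and then scale down at each vertex whose load still exceeds $1$. This removes mass at most $2\sum_v(\rho_v(\bar s)-1)^+$. The result is a fractional matching $x'$ on $H$, with $x'\le\bar\xi+\zeta$ and $\mathbb E|x'|\ge\nu(G)-O(\varepsilon N)$.

Finally, consider a set of $b\ge3$ vertices, with $b$ odd. Since $\bar\xi$ is an average of matchings, the $x'$-mass spanned by this set is at most
$$\min\Big(\frac b2,\ \frac{b-1}2(1+\zeta b)\Big)\le(1+\varepsilon)\frac{b-1}2.$$
Here we use the first term if $b-1\ge1/\varepsilon$, and the second otherwise. By Edmonds' theorem, $\nu(H)\ge|x'|/(1+\varepsilon)$. Lemma E.1 then gives an output matching of expected size at least $\nu(G)-O(\varepsilon N)$.

### E.3 Number of Probes

All random choices come from the shared string, so any call in step 2 can be replayed. To list the edges at $v$ with $h^r_e>0$, it suffices to replay the $R$ calls at $v$ and the $R$ calls at each neighbor they return. The adjacency list of $v$ is never scanned. This is the reason for updating the penalties with $h^r$ rather than $s^r$.

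By Lemma E.1 and induction, $u^j_e$ depends only on a neighborhood of bounded radius in the union of the supports of $h^1,\dots,h^{j-1}$. That union has degree at most $R^2$. So one evaluation of $w^j$ replays at most $F$ calls from rounds before $j$, where $F$ depends only on $\varepsilon$.

By the abort rule, replaying one call from a round up to $r$ takes at most $\Gamma_r$ probes, where $\Gamma_0=0$ and
$$\Gamma_r=R(R+1)\Big(C^{Tr}+F\sum_{j=1}^rC^{T(r-j+1)}\,\Gamma_{j-1}\Big).$$
Dividing by $C^{Tr}$ gives a recursion for $\Gamma_r/C^{Tr}$ that involves only $R$ and $F$. Thus $\Gamma_R=O_\varepsilon(C^{TR})$. Since $TR\le(2R+\ln\Delta)/\varepsilon$, this is $O_\varepsilon(1)\cdot\Delta^{O(1/\varepsilon)}$.

To list the neighbors of a vertex in $H$, we replay all calls at vertices within distance two of it in $G$. There are $O(\Delta^2R^2)$ such calls. The final application of Lemma E.1 needs $O_\varepsilon(1)$ of these lists. Altogether, each query takes at most $f(\varepsilon)\,\Delta^{O(1/\varepsilon)}$ probes. ∎
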